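# Exact uniform errors of kernel smoothing and its derivatives on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed at $n$ random points of a compact $d$-dimensional manifold and is extended by normalized Gaussian kernel smoothing with bandwidth $\varepsilon$. Bae and Polonik (2026) bounded the uniform stochastic error of this extension and of its first two derivatives when $\varepsilon\gtrsim(\log n/n)^{1/d}$. We prove a smaller finite sample bound that holds for derivatives of every order, for arbitrarily small bandwidths, and for Lipschitz functions. We then determine the best possible bound at a given confidence level up to a factor $1+o(1)$, by one formula that covers every bandwidth sequence tending to zero. In particular, the derivative of order $k\ge1$ is uniformly consistent if and only if $n\varepsilon^{d+2k-2}/\log(1/\varepsilon)\to\infty$.

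## 1 Introduction

When data lie on an unknown manifold, a function known at the sample points is commonly extended by taking Gaussian weighted averages. The weights use only ambient distances, and the extension is smooth, so its derivatives can serve as estimates of the derivatives of the function. This paper determines the uniform error of those estimates.

Our starting point is Theorems 3.6 and 5.2 of Bae and Polonik (2026). Let $k\le2$, let $f\in C^{k+2}$, and let the bandwidth be small but larger than a constant times $((\log n\vee\log(1/\delta))/n)^{1/d}$. They show that, with probability at least $1-\delta$, the uniform stochastic error of the $k$th derivative is at most a constant times

$$
\sqrt{\frac{\log(1/(\varepsilon\wedge\delta))}{n\varepsilon^{d+2k-2}}}+\frac{\log(1/(\varepsilon\wedge\delta))}{n\varepsilon^{d+2k}}. \tag{1}
$$

We improve this in two steps.

- Theorem 3.5 removes the second term of (1). It also allows every $k$, requires only that $f$ be Lipschitz, and covers all smaller bandwidths, where the rate takes a different form.
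- Theorem 4.2, the main result, gives the smallest valid bound together with its leading constant. It holds for every $k$, every sequence $\varepsilon\to0$, and every $\delta$ bounded away from one with $\log(1/\delta)=o(n)$.

Several related results are known. The case $k=0$ is closely tied to graph Laplacians, for which error bounds appear in Hein et al. (2007) and Guérin et al. (2022). Giné and Koltchinskii (2006) prove a law of the logarithm for the graph Laplacian under uniform sampling, with $n\varepsilon^{d+2}/\log(1/\varepsilon)\to\infty$ and a negligible bias. The case $k=0$ of our Corollary 4.3(a) should be regarded as a version of their result. In Euclidean space, exact uniform laws for linear kernel statistics with $n\varepsilon^d/\log n\to\infty$ are given by Giné and Guillou (2002) and Mason (2004). When $n\varepsilon^d\asymp\log n$, the limit sets of local empirical measures are Poisson entropy balls (Deheuvels and Mason, 1992; Varron, 2012), and we take the entropy functional of Section 4 from that work. The size of the largest empty ball, which governs smaller bandwidths, is studied by Janson (1987) and Reznikov and Saff (2016).

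For derivatives, Kim et al. (2019) bound ambient derivatives of kernel density estimators, and Zhang and Chen (2021) treat the sphere. We know of no earlier lower bound or exact constant for derivatives of the normalized smoother on a manifold, and of no earlier determination of their uniform error when $n\varepsilon^d=o(\log n)$.

Section 2 fixes notation. Section 3 contains the finite sample bounds, and Section 4 the exact asymptotics. Section 5 gives applications to bias correction and heat kernel signatures, and Section 6 discusses the scope of the results. The proofs are in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,s)$ for a closed Euclidean ball, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. Tangent spaces of $\mathbb M\subset\mathbb R^D$ are regarded as subspaces of $\mathbb R^D$. For $F\in C^k(\mathbb M)$ and a unit vector $v\in T_x\mathbb M$, put

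$$
\nabla^kF(x)[v]=\frac{d^k}{ds^k}F(\mathrm{Exp}_x(sv))\Big|_{s=0},\qquad \|\nabla^kF\|_\infty=\sup_{x,v}\big|\nabla^kF(x)[v]\big|.
$$

For $k=0,1,2$, this is the supremum of the absolute value, of the length of the gradient, and of the operator norm of the Hessian. The Frobenius norm used by Bae and Polonik differs from the last by a factor of at most $\sqrt d$. The gradient vector is $\nabla F$, and $[F]$ is the Lipschitz constant for the Euclidean distance. The class $C^0$ consists of the continuous functions.

Joint cumulants are denoted by $\kappa(Y_0,\dots,Y_k)$. For a random vector $W$, the cumulant tensor of order $k+1$ is $\kappa^W[v_0,\dots,v_k]=\kappa(\langle v_0,W\rangle,\dots,\langle v_k,W\rangle)$.

## 3 Uniform consistency of kernel smoothing and its derivatives

The following assumptions are in force throughout, and $k\ge0$ is a fixed integer.

**Assumption 3.1.** The set $\mathbb M\subset\mathbb R^D$ is a compact embedded $C^\infty$ submanifold of dimension $d\ge1$ with no boundary.

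**Assumption 3.2.** The points $X_1,\dots,X_n$ are independent with common law $P$, which has a continuous, strictly positive density $\rho$ relative to the volume measure.

**Assumption 3.3.** The kernel is $K_\varepsilon(s)=(2\pi\varepsilon^2)^{-d/2}e^{-s^2/(2\varepsilon^2)}$.

The normalized smoother and its population version are

$$
\overline{\mathbf T}_{n,\varepsilon}[f](x)=\frac{\sum_iK_\varepsilon(|X_i-x|)f(X_i)}{\sum_iK_\varepsilon(|X_i-x|)},\qquad
\overline{\mathbf T}_{\varepsilon}[f](x)=\frac{\int K_\varepsilon(|u-x|)f(u)\,dP(u)}{\int K_\varepsilon(|u-x|)\,dP(u)}.
$$

Our main object is the uniform stochastic error

$$
\mathcal E_k=\big\|\nabla^k(\overline{\mathbf T}_{n,\varepsilon}[f]-\overline{\mathbf T}_{\varepsilon}[f])\big\|_\infty .
$$

### 3.1 Expanding the bias

Expansions of the following kind are familiar; see Lei et al. (2026) for a Sobolev version and further references. We need one in the norm $\|\nabla^k\cdot\|_\infty$.

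**Theorem 3.4.** *Let $f,\rho\in C^m(\mathbb M)$ with $m\ge k$. There are functions $f_j\in C^{m-2j}(\mathbb M)$, not depending on $k$ and with $f_0=f$, such that*

$$
\Big\|\nabla^k\Big(\overline{\mathbf T}_\varepsilon[f]-\sum_{0\le 2j\le m-k}\varepsilon^{2j}f_j\Big)\Big\|_\infty=o(\varepsilon^{m-k})\qquad(\varepsilon\to0).
$$

For smooth $\rho$, Theorem 3.5 of Bae and Polonik (2026) identifies $f_1=-\frac12\Delta_{\mathbb M,2}f$, where $\Delta_{\mathbb M,2}f=-\rho^{-2}\mathrm{div}(\rho^2\nabla f)$.

### 3.2 Bounding the stochastic part

For $n\ge2$, $0<\varepsilon\le1/2$ and $0<\delta<1$, define

$$
\Lambda=\log\frac{n\wedge\varepsilon^{-d}}{\delta},\qquad t=\frac{\Lambda}{n\varepsilon^d},\qquad
\psi_k(t)=\begin{cases}\sqrt t,&t\le1,\\ t^{(k+1)/d},&t>1.\end{cases}
$$

**Theorem 3.5.** *There is a constant $C$, depending only on $\mathbb M$, $k$, $\min\rho$ and $\max\rho$, with the following property. For every Lipschitz $f$ and all $n,\varepsilon,\delta$ as above, with probability at least $1-\delta$,*

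$$
\mathcal E_k\le C\,[f]\,\varepsilon^{1-k}\psi_k(t). \tag{2}
$$

*On the same event, every function $F:\mathbb M\to\mathbb R$ satisfies*

$$
\|\nabla^k\overline{\mathbf T}_{n,\varepsilon}[F]\|_\infty\le C\varepsilon^{-k}(1\vee t)^{k/d}\max_i|F(X_i)|. \tag{3}
$$

In the bandwidth range of (1), $t$ is bounded, and (2) has the order of the first term of (1). The omitted second term is the larger one whenever $n\varepsilon^{d+2k+2}<\log(1/(\varepsilon\wedge\delta))$. For $t>1$, the right side of (2) equals $C[f]\varepsilon^{-2k}(\Lambda/n)^{(k+1)/d}$.

### 3.3 The total error

Theorems 3.4 and 3.5 and the triangle inequality give the following.

**Corollary 3.6.** *Let $f,\rho\in C^{k+2}(\mathbb M)$. There is $C=C(\mathbb M,k,f,\rho)$ such that, for all small $\varepsilon$, with probability at least $1-\delta$,*

$$
\|\nabla^k(\overline{\mathbf T}_{n,\varepsilon}[f]-f)\|_\infty\le C\big(\varepsilon^2+\varepsilon^{1-k}\psi_k(t)\big).
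$$

## 4 Exact asymptotics of the uniform error

Let $\varphi$ be the standard normal density on $\mathbb R^d$. For measurable $g:\mathbb R^d\to[0,\infty)$, set

$$
I(g)=\int_{\mathbb R^d}\ell(g(z))\,dz,\qquad \ell(y)=y\log y-y+1.
$$

Let $\kappa_{k+1}(g)$ be the cumulant of order $k+1$ of the first coordinate under the density $g\varphi/\int g\varphi$. Define

$$
\Psi_k(\tau)=\sup\big\{|\kappa_{k+1}(g)-\kappa_{k+1}(1)|:\ I(g)\le\tau\big\},\qquad\tau>0.
$$

This function depends only on $k$ and $d$. Here $g$ represents a local distortion of the sampling intensity, and $I(g)$ is its large deviation cost.

**Proposition 4.1.** *The function $\Psi_k$ is finite, positive, nondecreasing and continuous. Moreover,*

$$
\Psi_k(\tau)\sim a_k\sqrt\tau\quad(\tau\to0),\qquad \Psi_k(\tau)\sim b_k(\tau/\omega_d)^{(k+1)/d}\quad(\tau\to\infty),
$$

*where*

$$
a_k^2=\frac{(2k+1)!!}{2^k(4\pi)^{d/2}},\qquad b_k=\sup_{s\in\mathbb R}\Big|\frac{d^k}{ds^k}\tanh s\Big|.
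$$

For example, $b_0=b_1=1$, $b_2=4/(3\sqrt3)$ and $b_3=2$.

The smallest number that can stand on the right side of (2) is the quantile

$$
q_k(\delta)=\inf\{y:\mathbb P(\mathcal E_k>y)\le\delta\}.
$$

**Theorem 4.2.** *Let $f\in C^1(\mathbb M)$ with $\nabla f\not\equiv0$. Let $\varepsilon=\varepsilon_n\to0$, and let $\delta=\delta_n$ satisfy $\limsup\delta_n<1$ and $\log(1/\delta_n)=o(n)$. Then $q_k(\delta)/R\to1$ as $n\to\infty$, where*

$$
R=\varepsilon^{1-k}\max_{x\in\mathbb M}\ |\nabla f(x)|\ \Psi_k\!\left(\frac{\Lambda}{n\varepsilon^d\rho(x)}\right). \tag{4}
$$

Since $\Psi_k\asymp\psi_k$, the bound (2) has the correct dependence on $n$, $\varepsilon$ and $\delta$ for each such $f$. Taking $\delta$ fixed gives three limit laws.

**Corollary 4.3.** *Let $f$ be as in Theorem 4.2 and let $\varepsilon\to0$. The following limits hold in probability.*

*(a) If $n\varepsilon^d/\log n\to\infty$, then*

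$$
\sqrt{\frac{n\varepsilon^{d+2k-2}}{d\log(1/\varepsilon)}}\ \mathcal E_k\to a_k\max_{\mathbb M}\frac{|\nabla f|}{\sqrt\rho}.
$$

*(b) If $n\varepsilon^d/\log n\to c\in(0,\infty)$, then*

$$
\varepsilon^{k-1}\mathcal E_k\to\max_{\mathbb M}|\nabla f|\,\Psi_k\Big(\frac1{c\rho}\Big).
$$

*(c) If $n\varepsilon^d/\log n\to0$, then*

$$
\varepsilon^{2k}\Big(\frac n{\log n}\Big)^{(k+1)/d}\mathcal E_k\to b_k\max_{\mathbb M}\frac{|\nabla f|}{(\omega_d\rho)^{(k+1)/d}}.
$$

In (a), the largest error comes from Gaussian fluctuations. In (c), it is attained in a large, nearly empty ball with sample points at the two ends of a diameter. Along that diameter the smoother resembles a rescaled hyperbolic tangent, which explains $b_k$.

**Corollary 4.4.** *Let $\varepsilon\to0$.*

*(a) Let $k\ge1$, $f,\rho\in C^k(\mathbb M)$ and $\nabla f\not\equiv0$. Then $\|\nabla^k(\overline{\mathbf T}_{n,\varepsilon}[f]-f)\|_\infty\to0$ in probability if and only if $n\varepsilon^{d+2k-2}/\log(1/\varepsilon)\to\infty$.*

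*(b) Let $\rho$ be smooth, $f\in C^{k+2}(\mathbb M)$ and $\nabla^k\Delta_{\mathbb M,2}f\not\equiv0$. With probability tending to one, $\|\nabla^k(\overline{\mathbf T}_{n,\varepsilon}[f]-f)\|_\infty$ lies between two positive constant multiples of $\varepsilon^2+\varepsilon^{1-k}\psi_k(t)$, where $t$ is computed with $\delta=1/2$.*

For comparison, (1) gives consistency only when $n\varepsilon^{d+2k}/\log(1/\varepsilon)\to\infty$.

## 5 Applications

### 5.1 Bias correction on manifolds

Combining several bandwidths to cancel bias terms is classical, and Lei et al. (2026) use this device on manifolds. Let $J\ge1$ and $f,\rho\in C^{k+2J}(\mathbb M)$. Choose $c_1,\dots,c_J$ with $\sum_lc_l=1$ and $\sum_lc_ll^{2j}=0$ for $1\le j<J$. By Theorem 3.4, the combination $\sum_lc_l\overline{\mathbf T}_{l\varepsilon}[f]$ has bias $O(\varepsilon^{2J})$ in its $k$th derivative. Take $\varepsilon=(\log n/n)^{1/(4J+d+2k-2)}$ and apply (2) to each term. With probability at least $1-1/n$,

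$$
\Big\|\nabla^k\Big(\sum_{l=1}^Jc_l\overline{\mathbf T}_{n,l\varepsilon}[f]-f\Big)\Big\|_\infty=O\left(\Big(\frac{\log n}n\Big)^{2J/(4J+d+2k-2)}\right).
$$

The coefficients $c_l$ require no knowledge of the curvature or of the density.

### 5.2 Estimation of heat kernel signatures

Let $H$ be the heat kernel signature at a fixed time, that is, the diagonal of the heat kernel. It is a smooth function. Let $\widetilde H(X_i)$ be any estimates of its values, possibly computed from the same sample, and put $\zeta=\max_i|\widetilde H(X_i)-H(X_i)|$. Suppose that $\rho\in C^{k+2}(\mathbb M)$, $\varepsilon$ is small and $t\le1$. Applying Corollary 3.6 to $H$ and (3) to $\widetilde H-H$ gives, with probability at least $1-\delta$,

$$
\|\nabla^k(\overline{\mathbf T}_{n,\varepsilon}[\widetilde H]-H)\|_\infty\le C\left(\frac{\zeta}{\varepsilon^k}+\varepsilon^2+\sqrt{\frac{\Lambda}{n\varepsilon^{d+2k-2}}}\right).
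$$

The corresponding bound in Section 6.3 of Bae and Polonik (2026), stated for $k\le2$, multiplies the input error by $\varepsilon^{-2k}$ and also contains the second term of (1).

## 6 Discussion

The results concern the normalized smoother of noiseless values. The Gaussian kernel is used in an essential way, since it turns derivatives into cumulants and keeps the denominator positive at every bandwidth. Our finite sample constants depend on $\mathbb M$ as a subset of $\mathbb R^D$, and we have not expressed them through curvature bounds. The asymptotic formula (4), however, involves neither the curvature nor $D$.

Theorem 4.2 is a first-order statement and does not give a limit distribution for $\mathcal E_k-R$. We also have no closed form for $\Psi_k$ between its two asymptotic regimes.

## Appendix A. Proofs

### A.1 Auxiliary results

We write $Qg=\int g\,dQ$, and $P_n$ is the empirical measure. We use $\varphi(w)=(2\pi)^{-d/2}e^{-|w|^2/2}$ also for $w\in\mathbb R^D$. Positive constants $c,C$ may change from line to line. Put

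$$
N_*=n\wedge\varepsilon^{-d},\qquad r=(\Lambda/n)^{1/d}=\varepsilon t^{1/d}.
$$

Then $\delta=N_*e^{-\Lambda}$ and $\Lambda\ge\log2$.

We use two standard consequences of compactness and normal coordinates; see Proposition 2.2 of Giné and Koltchinskii (2006) for the underlying expansions.

**(G1)** Uniformly in $x\in\mathbb M$, we have $P(B(x,s))\le Cs^d$ for $s>0$, $P(B(x,s))\ge cs^d$ for $s\le1$, and $P(B(x,s))\sim\omega_d\rho(x)s^d$ as $s\to0$. Hence $Pe^{-|\cdot-x|/s}\le Cs^d$, and for $s\le1$ there is an $s$-net of $\mathbb M$ with at most $Cs^{-d}$ points. The ratio of geodesic to Euclidean distance tends to one uniformly as the latter tends to zero.

**(G2)** For $x$ near $x_0$, let $O_x:T_{x_0}\mathbb M\to T_x\mathbb M$ be parallel transport along the shortest geodesic, and put $\chi_{x,\sigma}(z)=\mathrm{Exp}_x(\sigma O_xz)$. Let $x\to x_0$, $\sigma\to0$ and $f\in C^1$. Locally uniformly in $z$,

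$$
\frac{\chi_{x,\sigma}(z)-x}\sigma\to z,\qquad\frac{f(\chi_{x,\sigma}(z))-f(x)}\sigma\to\langle\nabla f(x_0),z\rangle,
$$

and the density of $\sigma^{-d}P$ in the coordinate $z$ tends to $\rho(x_0)$. These limits can be passed under integrals of functions dominated by $Ce^{-|u-x|/\sigma}$, because by (G1) the region $|u-x|>A\sigma$ contributes at most $Ce^{-A/2}$.

We also use Chernoff's bound for a binomial variable $\mathsf B$:

$$
\mathbb P(\mathsf B\le y)\le\exp\big(sy-(1-e^{-s})\mathbb E\mathsf B\big),\qquad s>0. \tag{5}
$$

The first lemma is the known relation between derivatives of a Gaussian posterior mean and posterior cumulants (see Dytso et al., 2023), combined with the chain rule. For a probability measure $Q$ on $\mathbb M$, let $Q^x$ be the probability measure proportional to $\varphi((u-x)/\varepsilon)\,Q(du)$, and put $F_Q(x)=Q^xf$. Thus $F_{P_n}=\overline{\mathbf T}_{n,\varepsilon}[f]$ and $F_P=\overline{\mathbf T}_\varepsilon[f]$.

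**Lemma A.1.** *Let $f$ be bounded on the support of $Q$. Let $U\sim Q^x$, $\sigma>0$ and $W=(U-x)/\sigma$. Then*

$$
\Big(\frac{\varepsilon^2}\sigma\Big)^k\nabla^kF_Q(x)[v]=\kappa\big(f(U),\underbrace{\langle v,W\rangle,\dots,\langle v,W\rangle}_{k}\big)+\sum_{j=1}^{k-1}\Big(\frac{\varepsilon^2}\sigma\Big)^{k-j}\Big\langle\kappa\big(f(U),\underbrace{W,\dots,W}_{j}\big),c_j(x,v)\Big\rangle, \tag{6}
$$

*where the tensors $c_j(x,v)$ are continuous and determined by $\mathbb M$ and $k$.*

*Proof.* Expanding the square in the kernel gives, for $h\in\mathbb R^D$,

$$
F_Q(x+h)=\frac{\partial}{\partial a}\log\mathbb E\exp\big(af(U)+\varepsilon^{-2}\langle h,U-x\rangle\big)\Big|_{a=0}.
$$

The $j$th ambient derivative of $F_Q$ at $x$ is therefore $(\sigma/\varepsilon^2)^j\kappa(f(U),W,\dots,W)$. Now apply the chain rule along $s\mapsto\mathrm{Exp}_x(sv)$. ∎

Write $\mathcal E_k(x,v)=\nabla^k(F_{P_n}-F_P)(x)[v]$. This does not change when a constant is subtracted from $f$, so we may replace $f(U)$ by $f(U)-f(x)$ in (6). With $Y=(f(u)-f(x))/\varepsilon$ and $Z=(u-x)/\varepsilon$, define the vectors

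$$
h_x(u)=\big(Y^iZ^\beta\varphi(Z)\big)_{i\in\{0,1\},\,|\beta|\le k},\qquad S_n(x)=\varepsilon^{-d}P_nh_x,\qquad S(x)=\varepsilon^{-d}Ph_x,
$$

where $\beta$ is a multi-index. We call the coordinate with $i=0$ and $\beta=0$ the *mass*. Cumulants are polynomials in moments, so (6) with $\sigma=\varepsilon$ gives

$$
\mathcal E_k(x,v)=\varepsilon^{1-k}\big\{\Phi_{\varepsilon,x,v}(S_n(x))-\Phi_{\varepsilon,x,v}(S(x))\big\}. \tag{7}
$$

Here $\Phi_{\varepsilon,x,v}$ is a polynomial in the ratios of the coordinates to the mass. Its coefficients are continuous in $(\varepsilon,x,v)$, including at $\varepsilon=0$. For Lipschitz $f$, (G1) shows that $S(x)$ is bounded and has mass at least $c$. Hence the population term in (7) is $O(\varepsilon^{1-k})$.

We claim no novelty for the next lemma. Its proof uses the Pick function argument familiar from generalized gamma convolutions (Bondesson, 1992). It also uses the theorem of Banach (1938): for a symmetric multilinear form $T$ on a Euclidean space, the supremum of $|T[v_0,\dots,v_k]|$ over unit vectors equals $\sup_{|v|=1}|T[v,\dots,v]|$.

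**Lemma A.2.** *If $|W|\le a$, then $|\kappa^W[v_0,\dots,v_k]|\le b_ka^{k+1}\prod_i|v_i|$. Moreover, $b_k$ is the supremum of the absolute cumulant of order $k+1$ over the laws $\alpha\delta_1+(1-\alpha)\delta_{-1}$, $0<\alpha<1$.*

*Proof.* For $\alpha=e^s/(2\cosh s)$, the two-point law has cumulant generating function $\log\cosh(s+z)-\log\cosh s$. This proves the second claim.

By Banach's theorem and scaling, it suffices to prove the first claim for a real variable $Y$ with $\|Y\|_\infty<1$. The case $k=0$ is clear. On the strip $|\mathrm{Im}\,z|\le\pi/2$, the function $\mathbb Ee^{zY}$ has positive real part. Its principal logarithm $\mathcal K$ is thus analytic there, with $|\mathrm{Im}\,\mathcal K|<\pi/2$.

Put $\theta(s)=\mathrm{Im}\,\mathcal K(s+i\pi/2)$. Then $\tan\theta(s)$ is the mean of $\tan(\pi Y/2)$ under the law reweighted by $e^{sY}\cos(\pi Y/2)$. Its derivative is the covariance of $Y$ and $\tan(\pi Y/2)$ under that law, which is nonnegative. So $\nu(du)=\theta'(u)\,du/\pi$ is a positive measure of mass at most one, and for a constant $\theta_0$,

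$$
\theta(s)=\theta_0+\frac\pi2\int\mathrm{sign}(s-u)\,\nu(du).
$$

The function $\arg\cosh(z-u)$ is harmonic and bounded by $\pi/2$ in the open strip. It vanishes on the real line and tends to $\frac\pi2\mathrm{sign}(s-u)$ at $s+i\pi/2$ for $s\ne u$. Consequently

$$
\mathrm{Im}\,\mathcal K(z)-\frac{2\theta_0}\pi\mathrm{Im}\,z-\int\arg\cosh(z-u)\,\nu(du)
$$

is bounded and harmonic on $0<\mathrm{Im}\,z<\pi/2$, and tends to zero at every boundary point. It vanishes by the Phragmén–Lindelöf principle. Taking the normal derivative on the real line gives

$$
\mathcal K'(s)=\frac{2\theta_0}\pi+\int\tanh(s-u)\,\nu(du).
$$

Differentiating $k\ge1$ more times yields $|\mathcal K^{(k+1)}(0)|\le b_k$. ∎

**Lemma A.3.** *Let $\nu$ be a nonzero measure on a Euclidean space with $\int e^{-|w|}d\nu\le C_1\nu(B(0,a))<\infty$. Let $\lambda\ge1$, and let $W$ have law proportional to $e^{-\lambda|w|^2/2}\nu(dw)$. For $a'\ge a$,*

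$$
\mathbb E\big[(1+|W|)^{k+2};\,|W|>a'\big]\le C(k)\,C_1\,e^{a'^2/2}\,e^{-\lambda(a'^2-a^2)/2}.
$$

*Proof.* The normalizing constant is at least $e^{-\lambda a^2/2}\nu(B(0,a))$. For $|w|>a'$, we have $(1+|w|)^{k+2}e^{-\lambda|w|^2/2}\le C(k)e^{-(\lambda-1)a'^2/2}e^{-|w|}$. Integrate and divide. ∎

The following is a standard chaining bound. Given $0<\sigma\le1/2$, let $\mathcal N_j$ be a $2^{-j}\sigma$-net as in (G1), and let $\pi_jx$ be a point of $\mathcal N_j$ nearest to $x$.

**Lemma A.4.** *Suppose that the measurable functions $g_x$, $x\in\mathbb M$, satisfy*

$$
|g_x(u)|\le e^{-|u-x|/\sigma},\qquad|g_x(u)-g_{x'}(u)|\le\frac{|x-x'|}\sigma e^{-|u-x|/\sigma}\quad\text{for }|x-x'|\le2\sigma.
$$

*Put $G(x)=\sigma^{-d}(P_n-P)g_x$. Let $s\ge\log(1/\sigma)$ and $\theta=s/(n\sigma^d)$. With probability at least $1-e^{-s}$, for all $x\in\mathbb M$ and $J\ge0$,*

$$
|G(x)|\le C(\sqrt\theta+\theta),\qquad|G(x)-G(\pi_Jx)|\le C(J+1)2^{-J}(\sqrt\theta+\theta).
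$$

*Proof.* If $|g|\le a$ and $Pg^2\le Ca^2\sigma^d$, Bernstein's inequality gives

$$
\sigma^{-d}|(P_n-P)g|\le Ca\Big(\sqrt{s'/(n\sigma^d)}+s'/(n\sigma^d)\Big)
$$

outside an event of probability $2e^{-s'}$. By (G1), this applies with $a=1$ to $g_x$ for $x\in\mathcal N_0$, and with $a=2^{1-j}$ to the differences $g_{\pi_{j+1}x}-g_{\pi_jx}$. Since $s\ge\log(1/\sigma)\ge\log2$, there are at most $e^{C(j+1)s}$ functions at level $j$. Take $s'=C'(j+1)s$, with $C'$ so large that the failure probabilities sum to at most $e^{-s}$. As $G$ is continuous, summing along $\pi_Jx,\pi_{J+1}x,\dots$ proves both bounds. ∎

Our lower bounds rest on the truncated second moment method from minimax testing (see Ingster and Suslina, 2003).

**Lemma A.5.** *Let $u_1,\dots,u_N\ge-1$ be bounded functions with disjoint supports. Suppose that the numbers $Pu_j>-1$ are all nonnegative or all nonpositive. Let $\mathbb P_j$ be the law of $n$ independent draws from $(1+u_j)P/(1+Pu_j)$, and let $L_j=d\mathbb P_j/d\mathbb P$. For every event $E$ and every $\Gamma>0$,*

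$$
\mathbb P(E)\ge\frac{\min_j\mathbb P_j(E,\ L_j\le\Gamma)^2}{1+\Gamma/N}.
$$

*Proof.* For $i\ne j$,

$$
\mathbb EL_iL_j=\left(\frac{1+Pu_i+Pu_j}{(1+Pu_i)(1+Pu_j)}\right)^n\le1.
$$

Thus $L=N^{-1}\sum_jL_j\mathbf 1\{L_j\le\Gamma\}$ satisfies $\mathbb EL^2\le1+\Gamma/N$. Also $\mathbb E[L\mathbf 1_E]\ge\min_j\mathbb P_j(E,L_j\le\Gamma)$. Apply the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Theorem 3.4

For $F\in C^m(\mathbb M)$, put $\mathcal T_F(x,\varepsilon)=\int K_{|\varepsilon|}(|u-x|)F(u)\,d\mathrm{vol}(u)$ for $\varepsilon\ne0$, and $\mathcal T_F(x,0)=F(x)$. We claim that $\mathcal T_F\in C^m(\mathbb M\times\mathbb R)$.

By a partition of unity, we may assume that $F$ has compact support in the image of a parametrization $\Theta$ defined on a small ball of $\mathbb R^d$. For $x$ outside the support, all derivatives of $\mathcal T_F$ tend to zero locally uniformly as $\varepsilon\to0$, so the claim holds there. In the chart, write

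$$
\Theta(y')-\Theta(y)=A(y,y')(y'-y),\qquad A(y,y')=\int_0^1D\Theta(y+s(y'-y))\,ds.
$$

If the ball is small, $A$ has bounded derivatives and $|A(y,y')z|\ge c|z|$. Let $G=(F\circ\Theta)\det(D\Theta^\top D\Theta)^{1/2}$, extended by zero. Then

$$
\mathcal T_F(\Theta(y),\varepsilon)=\int_{\mathbb R^d}\varphi\big(A(y,y+\varepsilon z)z\big)\,G(y+\varepsilon z)\,dz,
$$

where the integrand is zero outside the chart. For $\varepsilon\neq0$ this is a change of variables, and for $\varepsilon=0$ it is a Gaussian integral. The derivatives of the integrand in $(y,\varepsilon)$ up to order $m$ are continuous and dominated by a polynomial times $e^{-c^2|z|^2/2}$. This proves the claim.

It follows that $\overline{\mathbf T}_{|\varepsilon|}[f]=\mathcal T_{\rho f}/\mathcal T_\rho$ is jointly $C^m$, is even in $\varepsilon$, and equals $f$ at $\varepsilon=0$. Apply Taylor's theorem in $\varepsilon$ to its $k$th derivative in $x$. The remainder is uniform by compactness. ∎

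### A.3 Proof of Theorem 3.5

By scaling, assume $[f]\le1$.

*Small $t$.* The coordinates of $h_x$, divided by a constant, satisfy the hypotheses of Lemma A.4 with $\sigma=\varepsilon$. Indeed $|Y|\le|Z|$, and replacing $x$ by $x'$ changes $Y$ and $Z$ by at most $|x-x'|/\varepsilon$.

Suppose that $n\varepsilon^d\ge1$ and $t\le T$, so that $\Lambda\ge\log(1/\varepsilon)$. Apply the lemma to each coordinate with $s=C\Lambda$. On an event $\Omega_1$ of probability at least $1-e^{-2\Lambda}$, the vector $V=S_n-S$ satisfies, for all $x$ and $J$,

$$
|V(x)|\le C_T\sqrt t,\qquad|V(x)-V(\pi_Jx)|\le C_T(J+1)2^{-J}\sqrt t. \tag{8}
$$

Let $t_0\le\log2$ be a small constant. If $t\le t_0$, then $n\varepsilon^d=\Lambda/t\ge1$, and on $\Omega_1$ the mass of $S_n(x)$ is at least half that of $S(x)$. The maps $\Phi_{\varepsilon,x,v}$ are uniformly Lipschitz on bounded sets where the mass is bounded below. Hence (7) and (8) give (2) for $t\le t_0$.

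*A moment bound for every $t$.* Let $\sigma=\varepsilon\vee r=\varepsilon(1\vee t)^{1/d}$. We claim that on an event $\Omega_2$ of probability at least $1-e^{-2\Lambda}$,

$$
\sup_xP_n^x\big(|\cdot-x|^{k+2}\big)\le C\sigma^{k+2}. \tag{9}
$$

Since $\mathbb M$ is bounded, we may assume that $\sigma$ is below a small constant. We have $n\sigma^d\ge\Lambda$ and $\sigma^{-d}\le2N_*\le2e^\Lambda$. Lemma A.4 with $s=3\Lambda$, together with (G1), gives

$$
\sup_xP_ne^{-|\cdot-x|/\sigma}\le C\sigma^d \tag{10}
$$

outside an event of probability $e^{-3\Lambda}$.

Next apply (5), with $s=1$ and $y=n\sigma^d$, to the balls of radius $(C_1-1)\sigma$ around the points of a $\sigma$-net. If $C_1$ is large, a union bound gives $\inf_xP_n(B(x,C_1\sigma))\ge\sigma^d$ outside an event of probability $e^{-3\Lambda}$. Now (9) follows from Lemma A.3, applied to the image of $P_n$ under $u\mapsto(u-x)/\sigma$ with $\lambda=\sigma^2/\varepsilon^2$ and $a=a'=C_1$.

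*Conclusion.* Since $\varepsilon^2/\sigma\le1$, (6) and (9) give $\|\nabla^k\overline{\mathbf T}_{n,\varepsilon}[F]\|_\infty\le C(\sigma/\varepsilon^2)^k\max_i|F(X_i)|$. This is (3). Using $|f(U)-f(x)|\le\sigma|W|$ in (6) instead, we get

$$
\mathcal E_k\le C\sigma^{k+1}\varepsilon^{-2k}+C\varepsilon^{1-k}\le C\varepsilon^{1-k}(1\vee t)^{(k+1)/d}.
$$

This proves (2) for $t>t_0$. The total failure probability is at most $2e^{-2\Lambda}\le\delta$. ∎

### A.4 Proof of Proposition 4.1

*Basic bounds.* For all real $y$, we have $y(g-1)\le\ell(g)+e^y-1-y$. Let $p$ be bounded and square integrable, and take $y=s|p|\,\mathrm{sign}(g-1)$ with $s>0$. This gives

$$
\int|p|\,|g-1|\le\frac{I(g)}s+\frac s2e^{s\|p\|_\infty}\|p\|_2^2. \tag{11}
$$

Let $I(g)\le\tau\le T$. By Jensen's inequality, the average $\bar g$ of $g$ over the centered ball of volume $2T$ satisfies $\ell(\bar g)\le1/2$. As $\ell(0)=1$, this bounds $\bar g$ from below. Together with (11) for $s=\sqrt\tau$, we obtain, for any $p$ equal to a polynomial times $\varphi$,

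$$
\int g\varphi\ge c_T,\qquad\int|p|\,|g-1|\le C_{T,p}\sqrt\tau. \tag{12}
$$

So $\Psi_k$ is finite, and it is clearly nondecreasing. For $0<\theta<1$, convexity gives $I(1+\theta(g-1))\le\theta I(g)$. By (12), passing from $g$ to $1+\theta(g-1)$ changes the cumulant by at most $C_T(1-\theta)$. Hence $0\le\Psi_k(\tau)-\Psi_k(\theta\tau)\le C_T(1-\theta)$, which proves continuity.

*Small $\tau$.* Let $\mathrm{He}_j$ be the Hermite polynomials, with generating function $e^{sz-s^2/2}$. Put $\gamma_j=\int\mathrm{He}_j(z_1)\varphi\,(g-1)$, which is $O(\sqrt\tau)$ by (12). As formal power series,

$$
\int e^{sz_1}g\varphi=e^{s^2/2}\Big(1+\sum_{j\ge0}\gamma_j\frac{s^j}{j!}\Big).
$$

Taking logarithms gives $\kappa_{k+1}(g)-\kappa_{k+1}(1)=\gamma_{k+1}+O(\tau)$.

Let $p=\mathrm{He}_{k+1}(z_1)\varphi=(-\partial_1)^{k+1}\varphi$. Plancherel's identity gives $2\|p\|_2^2=a_k^2$. Inequality (11) with $s=\sqrt{2\tau}/\|p\|_2$ then yields $\Psi_k(\tau)\le(a_k+o(1))\sqrt\tau$. For the converse, take

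$$
g=1+\theta\sqrt{2\tau}\,\frac{p\,\mathbf 1_{B(0,A)}}{\|p\|_2},\qquad0<\theta<1. \tag{13}
$$

Then $I(g)\le(\theta^2+o(1))\tau$, and $\gamma_{k+1}/\sqrt\tau$ approaches $a_k$ as $\theta\to1$ and $A\to\infty$. This proves the first asymptotic formula, and hence positivity.

*Large $\tau$.* Put $\sigma=(\tau/\omega_d)^{1/d}$ and $\nu(dw)=g(\sigma w)\,dw$. The constraint becomes $\int\ell(g(\sigma w))\,dw\le\omega_d$. If $Z$ has density proportional to $g\varphi$, then $W=Z/\sigma$ has the law in Lemma A.3 with $\lambda=\sigma^2$.

Fix a small $\xi>0$. The average $\bar g$ of $g(\sigma\,\cdot)$ over $B(0,1+\xi)$ satisfies $\ell(\bar g)\le(1+\xi)^{-d}<1$, so $\nu(B(0,1+\xi))\ge c_\xi$. By (11), $\int e^{-|w|}d\nu\le C$. Lemma A.3 shows that replacing $W$ by $W\mathbf 1\{|W|\le1+2\xi\}$ changes its moments up to order $k+1$ by $o(1)$, uniformly in $g$. Lemma A.2 gives

$$
\Psi_k(\tau)\le\sigma^{k+1}\big(b_k(1+2\xi)^{k+1}+o(1)\big).
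$$

For the converse, let $g(\sigma\,\cdot)$ equal $\alpha$ on $B((1-2\xi)\mathbf e_1,\xi)$ and $1-\alpha$ on $B(-(1-2\xi)\mathbf e_1,\xi)$. Let it be zero on the rest of the unit ball and one outside. Since $\ell\le1$ on $[0,1]$, we have $I(g)\le\tau$. By Lemma A.3, the exterior of the unit ball contributes $o(1)$ to the moments. By symmetry, the two small balls receive masses in the ratio $\alpha:(1-\alpha)$. So the moments of $W_1$ are within $O(\xi)+o(1)$ of those of $\alpha\delta_1+(1-\alpha)\delta_{-1}$. Let $\xi\to0$ and optimize over $\alpha$ using Lemma A.2. ∎

Continuity, positivity and the two power laws imply that

$$
y\mapsto\log\Psi_k(e^y)\ \text{ is uniformly continuous on }\mathbb R. \tag{14}
$$

### A.5 Proof of Theorem 4.2

The hypotheses give $\Lambda\to\infty$ and $r\to0$. Fix $0<\eta<1$. It suffices to prove

$$
\mathbb P(\mathcal E_k>(1+\eta)R)=o(\delta) \tag{U}
$$

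and

$$
\mathbb P(\mathcal E_k>(1-\eta)R)\ge\frac{1-o(1)}{1+o(1/\delta)}. \tag{L}
$$

Indeed, the right side of (L) eventually exceeds $\delta$, because $\limsup\delta<1$. We may pass to subsequences freely, so we assume $t\to t_\infty\in[0,\infty]$. Constants may now depend on $f$ and $\rho$. By Proposition 4.1, $R\asymp\varepsilon^{1-k}\psi_k(t)$.

In both proofs of (L), $x_0$ denotes a limit of maximizers in (4). By (14),

$$
\nabla f(x_0)\ne0,\qquad R\sim\varepsilon^{1-k}|\nabla f(x_0)|\,\Psi_k(t/\rho(x_0)). \tag{15}
$$

We then identify $T_{x_0}\mathbb M$ with $\mathbb R^d$ so that $\nabla f(x_0)$ is a positive multiple of $\mathbf e_1$. The *sites at spacing $s$* are the points $x_1,\dots,x_N$ of a maximal $s$-separated subset of $\mathbb M\cap B(x_0,1/\Lambda)$. By (G1), $N\ge c(\Lambda s)^{-d}$. The sites tend to $x_0$ uniformly, so all estimates below are uniform in $j$.

#### A.5.1 The case $t_\infty<\infty$

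Here $n\varepsilon^d\to\infty$, $N_*=\varepsilon^{-d}$ and $R\asymp\varepsilon^{1-k}\sqrt t$.

*A deterministic comparison.* Fix any $x_0\in\mathbb M$. Define $h^0(z)$ on $T_{x_0}\mathbb M$ by substituting $(Y,Z)=(\langle\nabla f(x_0),z\rangle,z)$ in the formula for $h_x$. Put $\mu(g)=\rho(x_0)\int h^0g$, and let $\kappa^g$ be the cumulant tensor of order $k+1$ of the density proportional to $g\varphi$. By (G2), $S(x)\to\mu(1)$ as $x\to x_0$ and $\varepsilon\to0$. For a unit vector $v_0\in T_{x_0}\mathbb M$,

$$
\Phi_{0,x_0,v_0}(\mu(g))=\kappa^g[\nabla f(x_0),v_0,\dots,v_0].
$$

Suppose that $x\to x_0$, that $I(g)\le2t/\rho(x_0)$, and that

$$
V(x)=\mu(g)-\mu(1)+w,
$$

with $|w|$ below a small constant. Then, uniformly in such $g$, $w$ and $v_0$,

$$
\varepsilon^{k-1}\mathcal E_k(x,O_xv_0)=(\kappa^g-\kappa^1)[\nabla f(x_0),v_0,\dots,v_0]+O(|w|)+o(\sqrt t). \tag{16}
$$

To see this, note from (12) that $|\mu(g)-\mu(1)|\le C\sqrt t$, and that all vectors involved lie in a compact convex set on which the mass is bounded below. Removing $w$ from (7) therefore costs $O(|w|)$. Write the remaining increment of $\Phi_{\varepsilon,x,O_xv_0}$ as the integral of its gradient along a segment. That gradient differs by $o(1)$, uniformly, from the gradient of $\Phi_{0,x_0,v_0}$ along the segment from $\mu(1)$ to $\mu(g)$. This proves (16).

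*Proof of (U).* Take $J=\lceil\log_2\Lambda\rceil$ in (8). Then $|\mathcal N_J|\le C\Lambda^dN_*$, and on $\Omega_1$ we have $V(x)-V(\pi_Jx)=o(\sqrt t)$ uniformly. Also $\mathbb P(\Omega_1^c)=o(\delta)$.

For $y\in\mathcal N_J$, let $E_y$ be the event that $\Omega_1$ holds and $|\mathcal E_k(x,v)|>(1+\eta)R$ for some $v$ and some $x$ with $\pi_Jx=y$. Let $y_n$ maximize $\mathbb P(E_y)$, and pass to a subsequence on which $y_n$ converges to a point $x_0$. For a small $\xi>0$, put

$$
\tau=\frac{(1+\xi)t}{\rho(x_0)},\qquad\mathcal C=\{\mu(g)-\mu(1):I(g)\le\tau\}.
$$

The set $\mathcal C$ is convex. On $\Omega_1$, both $\mathcal C$ and $V(y_n)$ lie in a centered ball of radius $C_1\sqrt t$.

Suppose that $\Omega_1$ holds and $\mathrm{dist}(V(y_n),\mathcal C)<\xi\sqrt t$. By (16), Banach's theorem and the rotation invariance of $I$, for large $n$ and all $x$ with $\pi_Jx=y_n$,

$$
|\mathcal E_k(x,v)|\le\varepsilon^{1-k}\big(|\nabla f(x_0)|\Psi_k(\tau)+C\xi\sqrt t\big).
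$$

By (14), this is at most $(1+\eta)R$ once $\xi$ is small. Fix such a $\xi$. On $E_{y_n}$ the distance is therefore at least $\xi\sqrt t$, and some unit vector separates $V(y_n)$ from $\mathcal C$ with that margin.

Fix a finite $\xi/(2C_1)$-net of the unit sphere that avoids the proper subspace $\{a:\langle a,h^0\rangle\equiv0\}$. On $E_{y_n}$, some member $a$ of this net satisfies

$$
\langle a,V(y_n)\rangle\ge\sup_{w\in\mathcal C}\langle a,w\rangle. \tag{17}
$$

Fix $a$, and put $p=\langle a,h^0\rangle$ and $p_n=\langle a,h_{y_n}\rangle$. The function $p$ is a nonzero polynomial times $\varphi$. The map $s\mapsto I(e^{sp})$ is continuous and nondecreasing on $[0,\infty)$, and is asymptotic to $s^2\|p\|_2^2/2$ at zero. It tends to infinity by Fatou's lemma, since $p\neq0$ almost everywhere. So there is a positive $s=O(\sqrt t)$ for which $g=e^{sp}$ has $I(g)=\tau$.

On the event (17), we have $sn(P_n-P)p_n\ge n\varepsilon^d\rho(x_0)\int(g-1)\log g$. On the other hand, (G2) gives

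$$
\log\mathbb Ee^{sn(P_n-P)p_n}\le nP(e^{sp_n}-1-sp_n)=n\varepsilon^d\rho(x_0)\Big(\int(g-1-\log g)+o(s^2)\Big).
$$

The difference of the two integrals is $I(g)=\tau$. By Markov's inequality, (17) has probability at most $e^{-(1+\xi-o(1))\Lambda}$. Summing over $a$ and $y$,

$$
\sum_y\mathbb P(E_y)\le C_\xi\Lambda^dN_*e^{-(1+\xi/2)\Lambda}=C_\xi\Lambda^de^{-\xi\Lambda/2}\delta=o(\delta).
$$

*Proof of (L).* Take $x_0$ as in (15), and put $\tau=t/\rho(x_0)$. There are constants $A,\xi>0$ and functions $g_n$, equal to one outside $B(0,A)$, such that for large $n$

$$
g_n\ge c,\quad|g_n-1|\le C\sqrt\tau,\quad I(g_n)\le(1-\xi)\tau,\quad|\kappa_{k+1}(g_n)-\kappa_{k+1}(1)|\ge(1-\eta/2)\Psi_k(\tau). \tag{18}
$$

If $\tau\to0$, use (13). If $\tau\to\tau_\infty>0$, continuity of $\Psi_k$ provides a fixed $g$ with $I(g)<\tau_\infty$ whose cumulant difference exceeds $(1-\eta/2)\Psi_k(\tau_\infty)$ in absolute value. Replace $g$ by $(g\wedge A)\vee A^{-1}$ on $B(0,A)$ and by one elsewhere. This does not increase $I$. By (12) and dominated convergence, it changes the cumulant arbitrarily little when $A$ is large.

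Take the sites at spacing $3A\varepsilon$. Define $u_j(\chi_{x_j,\varepsilon}(z))=g_n(z)-1$ for $|z|\le A$, and $u_j=0$ elsewhere. After discarding at most half of the sites, the sign condition of Lemma A.5 holds, and $N\ge c\Lambda^{-d}N_*$. Put $\Gamma=e^{(1-\xi/2)\Lambda}$. Then $\Gamma/N=o(1/\delta)$.

Since $|Pu_j|\le C\varepsilon^d\sqrt\tau$, (G2) and (18) give

$$
\mathbb E_j\log L_j=n\left(\frac{P\ell(1+u_j)+Pu_j}{1+Pu_j}-\log(1+Pu_j)\right)=n\varepsilon^d\rho(x_0)\big(I(g_n)+o(\tau)\big)\le(1-\xi+o(1))\Lambda.
$$

The variance of $\log L_j$ under $\mathbb P_j$ is at most $Cn\varepsilon^d\tau=O(\Lambda)$. Hence $\mathbb P_j(L_j\le\Gamma)\to1$. Similarly,

$$
\mathbb E_jS_n(x_j)=\frac{S(x_j)+\varepsilon^{-d}P(h_{x_j}u_j)}{1+Pu_j}=S(x_j)+\mu(g_n)-\mu(1)+o(\sqrt t),
$$

and each coordinate of $S_n(x_j)$ has variance $O(1/(n\varepsilon^d))=o(t)$. Chebyshev's inequality, (16) with $v_0=\mathbf e_1$, (18) and (15) give $\mathbb P_j(\mathcal E_k>(1-\eta)R)\to1$. Lemma A.5 now yields (L).

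#### A.5.2 The case $t_\infty=\infty$

Here $r/\varepsilon\to\infty$ and $r^{-d}\le N_*\le\Lambda r^{-d}$. Put $r_x=r(\omega_d\rho(x))^{-1/d}$. By Proposition 4.1,

$$
R\sim b_k\varepsilon^{-2k}\max_x|\nabla f(x)|\,r_x^{k+1}.
$$

Given the sample, let $U\sim P_n^x$ and $W=(U-x)/r$. Uniformly over samples and points $x$ for which the moment of order $k+2$ of $|W|$ is bounded by a fixed constant,

$$
\varepsilon^{2k}r^{-k-1}\mathcal E_k(x,v)=\kappa^W[\nabla f(x),v,\dots,v]+o(1). \tag{19}
$$

This follows from (6) with $\sigma=r$. The lower-order terms vanish because $\varepsilon^2/r\to0$, and the population term contributes $O((\varepsilon/r)^{k+1})$. Finally,

$$
\big|(f(U)-f(x))/r-\langle\nabla f(x),W\rangle\big|\le|W|\,\varpi(r|W|)
$$

for a bounded function $\varpi$ with $\varpi(0+)=0$. The moment bound makes the effect of this error $o(1)$.

*Proof of (U).* Fix a small $\xi>0$, and take a net of mesh $\xi\min_xr_x$ with at most $C_\xi N_*$ points. For a net point $y$ and large $n$, the expected number of sample points in $B(y,(1+\xi)r_y)$ is at least $(1+\xi/2)\Lambda$. Use (5), choosing first $s$ large and then $c_\xi$ small. This ball contains fewer than $c_\xi\Lambda$ points with probability at most $e^{-(1+\xi/4)\Lambda}$.

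A union bound and (10) show that, outside an event of probability $o(\delta)$, every $x\in\mathbb M$ satisfies

$$
\#\{i:|X_i-x|\le(1+3\xi)r_x\}\ge c_\xi\Lambda,\qquad\sum_ie^{-|X_i-x|/r}\le C\Lambda.
$$

Apply Lemma A.3 with $\lambda=r^2/\varepsilon^2\to\infty$. The region $|W|>(1+4\xi)r_x/r$ contributes $o(1)$ to all moments up to order $k+2$, uniformly in $x$. By (19) and Lemma A.2,

$$
|\mathcal E_k(x,v)|\le(1+4\xi)^{k+1}b_k\varepsilon^{-2k}|\nabla f(x)|\,r_x^{k+1}+o(R).
$$

Taking $\xi$ small proves (U).

*Proof of (L).* Take $x_0$ as in (15), fix $0<\xi<1/20$, and put $\sigma=(1-\xi)r_{x_0}$. Take the sites at spacing $3\sigma$, so that $N\ge c\Lambda^{-d-1}N_*$. Write $\chi_j=\chi_{x_j,\sigma}$, and set

$$
B_\pm=B(\pm(1-8\xi)\mathbf e_1,\xi),\qquad\mathcal H=B(0,1)\setminus(B_+\cup B_-),\qquad u_j=-\mathbf 1_{\chi_j(\mathcal H)}.
$$

Thus $\mathbb P_j$ is the law of the sample conditioned to avoid $\chi_j(\mathcal H)$. By (G2), $nP(\chi_j(\mathcal H))\le((1-\xi)^d+o(1))\Lambda$. As $\Lambda/n\to0$,

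$$
L_j\le\big(1-P(\chi_j(\mathcal H))\big)^{-n}\le\Gamma:=e^{(1-\xi/2)\Lambda},\qquad\Gamma/N=o(1/\delta).
$$

By Chebyshev's inequality, with $\mathbb P_j$-probability tending to one, each of the sets $\chi_j(B_\pm)$ contains at least $c_\xi\Lambda$ sample points, and $\sum_ie^{-|X_i-x_j|/r}\le C\Lambda$. Fix such a sample.

Consider the geodesic $x(s)=\chi_j(s\mathbf e_1)$ for $|s|\le2\xi$. The bound on the exponential sum holds at $x(s)$ as well, with a larger constant. In units of $\sigma$ and up to $o(1)$, the distances from $x(s)$ are as follows.

- Sample points in $\chi_j(B_+)$ are at distance between $1-9\xi-s$ and $1-7\xi-s$.
- Sample points in $\chi_j(B_-)$ are at distance between $1-9\xi+s$ and $1-7\xi+s$.
- All other sample points are at distance at least $1-2\xi$.

By Lemma A.3, the last group contributes $o(1)$ to the moments of $W$ up to order $k+2$, uniformly in $s$. The same lemma shows that $P_n^{x(s)}(\chi_j(B_+))$ tends to one at $s=2\xi$ and to zero at $s=-2\xi$.

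By Lemma A.2, choose $\alpha\in(0,1)$ whose two-point law has cumulant of order $k+1$ at least $b_k-\xi$ in absolute value. By the intermediate value theorem, some $x=x(s)$ has $P_n^x(\chi_j(B_+))=\alpha$. At this point, $(U-x)/\sigma$ is within $11\xi+o(1)$ of $\mathbf e_1$ with probability $\alpha$, and within $11\xi+o(1)$ of $-\mathbf e_1$ with probability $1-\alpha-o(1)$.

Let $v=\mathbf e_1+o(1)$ be the unit tangent of the geodesic at $x$. By (19), with a constant $C$ not depending on $\xi$,

$$
|\mathcal E_k(x,v)|\ge\big(b_k-C\xi-o(1)\big)\,\varepsilon^{-2k}|\nabla f(x_0)|\,\sigma^{k+1}.
$$

By (15) and Proposition 4.1, this exceeds $(1-\eta)R$ when $\xi$ is small and $n$ is large. Lemma A.5 gives (L), and the theorem is proved. ∎

### A.6 Proof of Corollaries 4.3 and 4.4

For each fixed $\delta\in(0,1)$, we have $\Lambda\sim\log N_*$. Let $R_0$ be (4) with $\log N_*$ in place of $\Lambda$. By Theorem 4.2 and (14), every fixed quantile of $\mathcal E_k/R_0$ tends to one. Hence $\mathcal E_k/R_0\to1$ in probability. In case (a) of Corollary 4.3, $\log N_*=d\log(1/\varepsilon)\le\log n$ for large $n$. In cases (b) and (c), $\log N_*\sim\log n$. The three limits now follow from Proposition 4.1.

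In Corollary 4.4(a), the bias tends to zero by Theorem 3.4. Consistency is therefore equivalent to $\varepsilon^{1-k}\psi_k(t)\to0$, with $\delta=1/2$. For $k\ge1$, this condition and the stated one each force $t\to0$. In that case $N_*=\varepsilon^{-d}$ for large $n$, and

$$
\big(\varepsilon^{1-k}\psi_k(t)\big)^2\asymp\frac{\log(1/\varepsilon)}{n\varepsilon^{d+2k-2}}.
$$

So the two conditions are equivalent.

In Corollary 4.4(b), the hypothesis implies $\nabla f\not\equiv0$, and the bias is at most $C_0\varepsilon^2$. This gives the upper bound. It also gives the lower bound along those $n$ for which $R_0\ge4C_0\varepsilon^2$, by the triangle inequality.

Along the remaining $n$, we have $\psi_k(t)=O(\varepsilon^{k+1})$, so $t\to0$. Fix $(x,v)$ with $\nabla^k\Delta_{\mathbb M,2}f(x)[v]\ne0$. By Theorem 3.4, the bias at $(x,v)$ is at least $c\varepsilon^2$ in absolute value. Chebyshev's inequality gives $V(x)=O_{\mathbb P}((n\varepsilon^d)^{-1/2})=o_{\mathbb P}(\sqrt t)$. By (7), $\mathcal E_k(x,v)=o_{\mathbb P}(R_0)=o_{\mathbb P}(\varepsilon^2)$. The total error is thus at least $c\varepsilon^2/2\ge c'(\varepsilon^2+R_0)$ with probability tending to one. ∎
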